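# Competitive Agnostic Active Learning at Every Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Price and Zhou gave a polynomial-time agnostic active learner that is $O(\log|H|)$-competitive for every hypothesis class $H$ and input distribution. Their guarantee has two limitations. The excess error $\varepsilon$ must be a large multiple of the noise level $\eta$. Also, the algorithm they compete with must tolerate a constant factor more noise, which can raise its cost exponentially.

We remove both limitations. If some algorithm reaches error $\eta+\varepsilon<1/2$ with $m^*\ge1$ queries, then our polynomial-time algorithm reaches error $\eta+(1+o(1))\varepsilon$ with $O(m^*\log|H|)$ queries. The two algorithms face the same noise, and the ratio $\eta/\varepsilon$ is arbitrary. The $o(1)$ term is $1/\sqrt{\log|H|}$.

Our bound holds for every constant failure probability, and we show that such a bound must lose something in $\varepsilon$.

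## 1 Introduction

An active learner chooses which points to have labeled. This choice gives an exponential saving on some problems, such as learning a threshold on the line [CAL94], and almost none on others. Which case occurs depends on the hypothesis class, the input distribution and the noise together. One would like a single efficient algorithm that finds whatever saving is available.

We use the model of Price and Zhou [PZ23]. The input is a finite domain $X$, a distribution $\mathcal D_X$ on it, and a class $H\subseteq\{0,1\}^X$ given as a table. An unknown *labeling* $p\in[0,1]^X$ answers each query $x$ with an independent label $y$, which is $1$ with probability $p(x)$. Write

$$\operatorname{err}_p(h)=\Pr_{x\sim\mathcal D_X,\,y}[h(x)\ne y],\qquad \|h-h'\|=\Pr_{x\sim\mathcal D_X}[h(x)\neq h'(x)].$$

We are promised that some $h^*\in H$ has error at most $\eta$. An algorithm *solves* $(H,\mathcal D_X,\eta,\varepsilon,\delta)$ with $m$ queries if, under every such labeling, with probability at least $1-\delta$ it makes at most $m$ queries and returns some $\hat h\in H$ of error at most $\eta+\varepsilon$. The least possible $m$ is $m^*(H,\mathcal D_X,\eta,\varepsilon,\delta)$. This benchmark has no limit on computation.

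Without noise, a greedy rule is within $O(\log|H|)$ of optimal [Das04, Das05]. With noise, the classical bounds use the disagreement coefficient [BBL06, Han07] and can be exponentially larger than $m^*$. Price and Zhou obtained the first competitive bound in the agnostic setting. For $\varepsilon\ge c_1\eta$, their algorithm makes

$$O\left(\Big(m^*\big(H,\mathcal D_X,c_2\eta,c_3\varepsilon,\tfrac1{100}\big)+\log\tfrac1\delta\Big)\log\frac{N(\eta)}{\delta}\right)\tag{1}$$

queries, where $N(\alpha)$ is the size of a smallest $\alpha$-cover of $H$. Their proof gives $c_1=27000$, $c_2=300$ and $c_3=1/30$. To our knowledge, (1) is the best competitive bound known.

This bound says nothing about reaching error $2\eta$ or $1.01\eta$. Moreover, any constant $c_2>1$ can inflate the benchmark from $O(\log|H|)$ to $\Omega(|H|)$; see Example 1.5. Can an efficient learner compete with the optimum at the actual noise level, and at every accuracy?

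**Our Results.** We show that it can. Throughout, $\log$ has base two, $\eta\ge0$, $0<\varepsilon\le 1$ and $0<\delta\le1/2$. Put

$$M(\eta,\varepsilon)=\max\Big\{1,\ m^*\big(H,\mathcal D_X,\eta,\varepsilon,\tfrac1{100}\big)\Big\},\qquad \ell(\delta)=\log\tfrac4\delta\cdot\big(\log\log\tfrac4\delta\big)^3 .$$

**Theorem 1.1 (Competitive Bound).** *Suppose $\eta+\varepsilon<1/2$, and let $0<\gamma\le1$. Algorithm 1 solves $(H,\mathcal D_X,\eta,(1+\gamma)\varepsilon,\delta)$ with*

$$O\left(M(\eta,\varepsilon)\cdot\Big(\log|H|+\frac{\ell(\delta)}{\gamma^2}\Big)\right)$$

*queries. It does not need to know $M(\eta,\varepsilon)$. Its running time is polynomial in the input size, $1/\varepsilon$, $1/\gamma$ and $\log(1/\delta)$.*

The condition $\eta+\varepsilon<1/2$ asks only that the target be better than a coin flip. For constant $\delta$ and $|H|\ge 2$, taking $\gamma=1/\sqrt{\log|H|}$ gives the $O(\log|H|)$ ratio stated in the abstract.

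As in (1), a covering number can replace $|H|$ if we let the benchmark's noise increase.

**Corollary 1.2.** *The following can be achieved in polynomial time.*

*(a) For $\alpha\ge0$ with $\eta+2\alpha+\varepsilon<1/2$, the instance $(H,\mathcal D_X,\eta,2\alpha+(1+\gamma)\varepsilon,\delta)$ is solved with $O\big(M(\eta+2\alpha,\varepsilon)(\log N(\alpha)+\gamma^{-2}\ell(\delta))\big)$ queries.*

*(b) For $\varepsilon\ge4\eta$, the instance $(H,\mathcal D_X,\eta,\varepsilon,\delta)$ is solved with $O\big(M(3\eta,\varepsilon/4)\log\frac{N(\eta)}\delta+\ell(\delta)\big)$ queries.*

Part (b) implies (1) with $(c_1,c_2,c_3)=(4,3,1/4)$. It also replaces the term $\log\frac1\delta\log\frac{N}{\delta}$ by $\ell(\delta)$. The case $\eta=\varepsilon=0$ follows by taking $\varepsilon$ below the least positive distance in $H$.

Price and Zhou showed that improving on a logarithmic ratio is NP-hard, already for noiseless instances with failure probability $O(1/|H|)$. We show that the factor $1+\gamma$ in Theorem 1.1 cannot be removed, even with unlimited computation.

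**Theorem 1.3 (Lower Bound).** *For infinitely many $n$ there are $H$, $\mathcal D_X$ and $\varepsilon<1/2$ with $|H|=n$ and $M(0,\varepsilon)=1$ such that*

$$m^*\big(H,\mathcal D_X,0,(1+\gamma)\varepsilon,\tfrac1{200}\big)\ge \frac n{400}-1\qquad\text{for all }0\le\gamma\le\frac1n .$$

In particular, the $\gamma^{-2}$ in Theorem 1.1 cannot be replaced by $o(1/\gamma)$.

**Extension.** When $\varepsilon\ll\eta$, one often asks for error at most $\min_{h\in H}\operatorname{err}_p(h)+\varepsilon$, with $\eta$ only an upper bound on the minimum. Call this the *excess form* of the problem, and call the one above the *basic form*.

**Theorem 1.4.** *Theorem 1.1 remains true when both "solves" and $m^*$ refer to the excess form.*

### 1.1 Related Work

Logarithmic ratios in the noiseless case go back to work on teaching dimension and greedy splitting [Heg95, Das04]. Zhou, Price and Nguyen [ZPN25] adapted the method of [PZ23] to realizable logistic regression, with a bound polynomial in the optimum. Katz-Samuels et al. [KZJJ21] use experimental design to improve on disagreement-based bounds, but do not bound the ratio to $m^*$.

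Our first stage is an application of *exploration by optimization*. This technique is due to Lattimore and Szepesvári [LS20] and Lattimore and György [LG21], and was developed with Hellinger distance and high-probability guarantees by Foster et al. [FRSS22]. The closest version is that of Chen and Rakhlin [CR25]. They study adversaries confined to one of a family of sets of models, and prove statistical upper and lower bounds whose gap involves the logarithm of the number of sets. We take two ideas from this literature: placing weights on sets of models, and choosing the query and the update together by a minimax argument.

Running an optimal algorithm against a reference labeling is also a known device [FGH23, PZ23]. Lemma 3.1 is a variant of known Hellinger chain rules [Jay09, FKQR21], and Lemma 2.4 adapts the two-point bound of Kääriäinen [Kää06].

Our second stage compares two hypotheses by sampling where they disagree, as in [PZ23]. Related random-walk tests and champion–challenger schemes have been used to find biased coins [CK14, AW20]. Knockout tournaments with growing sample sizes appear in [FRPU94], and a related confidence amplification appears in [GM16].

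The new ingredients are:

- a convex reward that makes each round a polynomial-size linear program while keeping $\eta$ exact;
- a selection procedure that needs only this reward to be large on average;
- a localization step that charges the cost of selection to $m^*$.

All lemmas are proved below from textbook facts.

**Minimax bounds.** Hanneke and Yang [HY15] and Hanneke [Han25] study the optimal query complexity in the worst case over $\mathcal D_X$. In particular, [Han25] obtains the sharp leading term, proportional to $\eta^2/\varepsilon^2$, for every class. Our benchmark is the optimum for the given $\mathcal D_X$, which may be far smaller. The following example also shows how sensitive that optimum is to the noise level.

**Example 1.5.** Fix a constant $c>1$ and a power of two $n$. Let $\eta,\varepsilon>0$ satisfy $10n(\eta+\varepsilon)+2c\eta<1$. The domain has $n$ *private* points of mass $10(\eta+\varepsilon)$ each, $n$ *code* points of mass $2c\eta/n$ each, and one point with the remaining mass. For $j\in[n]$, the hypothesis $h_j$ is $1$ on the $j$th private point, spells the $j$th Hadamard codeword on the code points, and is $0$ elsewhere.

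At noise $\eta$, the codeword of $h^*$ has correlation at least $\sigma=1-1/c$ with the code labels. By Parseval's identity, at most $4/\sigma^2$ codewords have correlation at least $\sigma/2$. So $O(\log n)$ random code queries produce a list of constant size containing $h^*$. Private labels are flipped with probability at most $1/10$, so $O(1)$ further queries identify $h^*$. Thus $M(\eta,\varepsilon)=O(\log n)$.

At noise $c\eta$, all code labels can be fair coins. The learner must then search for the one private point labeled $1$, so $M(c\eta,\varepsilon)=\Omega(n)$.

On this example, for constant $\gamma$ and $\delta$, Theorem 1.1 gives $O(\log^2n)$ queries. With $c=c_2$, the bound (1) is $\Omega(n)$ whenever it applies.

**Future Work.** We do not know whether $\gamma^{-2}$ can be reduced towards $\gamma^{-1}$, or whether $\ell(\delta)$ can be replaced by $\log(1/\delta)$. The hardness result of [PZ23] uses small $\delta$, so a sublogarithmic ratio for constant $\delta$ is not excluded. Like their algorithm, ours needs the full table of $H$ and knowledge of $\mathcal D_X$.

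## 2 Algorithm Overview

The algorithm keeps weights on a set $T\subseteq H$ that contains $h^*$. Except in Corollary 1.2, $T=H$. Stage 1 uses these weights to find a distribution over answers, and Stage 2 extracts one answer from it.

**Hypotheses as convex sets.** To each $h$ we associate the polytope of labelings

$$P_h=\{p\in[0,1]^X:\operatorname{err}_p(h)\le\eta\}.$$

We write $p(y\mid x)$ for the probability of label $y$ at $x$.

To treat both forms of the problem together, set $b_h(p)=\eta$ in the basic form and $b_h(p)=\operatorname{err}_p(h)$ in the excess form. Let $M=M(\eta,\varepsilon)$ be the corresponding benchmark. In both forms $b_h$ is affine, and $b_h\le\eta$ on $P_h$. Truncating and padding an optimal algorithm gives an algorithm $\mathcal A^*$ that always makes exactly $M$ queries and whose output $g\in H$ satisfies

$$\Pr_p\big[\operatorname{err}_p(g)\le b_h(p)+\varepsilon\big]\ge0.99\qquad\text{for all }h\in H,\ p\in P_h.\tag{2}$$

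We use $\mathcal A^*$ only in the analysis.

**Rewarding good answers.** Ideally we would measure a distribution $\pi$ on $H$ by its probability of giving a valid answer. That probability is not convex in $p$, which obstructs both the analysis and the computation. For a margin $\zeta>0$ we instead use the *reward*

$$G_{h,p}(\pi)=\frac1\zeta\ \mathbb E_{g\sim\pi}\Big[\big(b_h(p)+\varepsilon+\zeta-\operatorname{err}_p(g)\big)_+\Big].$$

The reward is linear in $\pi$ and convex in $p$. It is at least $\Pr_{g\sim\pi}[\operatorname{err}_p(g)\le b_h(p)+\varepsilon]$.

**Stage 1: optimizing the update.** Price and Zhou multiply the weight of each mistaken hypothesis by a fixed constant. We let the multiplier depend freely on the query, the label and the hypothesis.

Let $\lambda$ be a distribution on $T$ with full support. A *plan of rate $\beta$ for $\lambda$* consists of a distribution $q$ on $X$, a distribution $\pi$ on $H$, and numbers $a(x,y,h)>0$ such that

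$$\sum_{h\in T}\frac{\lambda(h)}{a(x,y,h)}\le1\qquad\text{for all }x,y,\tag{P1}$$

$$\mathbb E_{x\sim q,\ y\sim p(\cdot\mid x)}\big[a(x,y,h)\big]\le1-\beta+4\beta\,G_{h,p}(\pi)\qquad\text{for all }h\in T,\ p\in P_h.\tag{P2}$$

The algorithm queries $x\sim q$, sees $y$, and divides the weight of each $h$ by $a(x,y,h)$. By (P1) the total weight never grows. By (P2), whatever the truth is, either $\pi$ has a large reward or the weight of $h^*$ tends to grow. The central lemma says that a good plan always exists and can be found.

**Lemma 2.1 (Connection to OPT).** *Given $\lambda$ and $\zeta$, one can compute a plan of some rate $\beta\in[\frac1{32M},\frac12]$, without knowing $M$, in time polynomial in $M$ and the size of the input. Moreover, $1/\beta$ is a power of two and every $a(x,y,h)$ is a multiple of $\beta/4$ in $(0,2]$.*

The lemma does not require $\lambda$ to be spread out, so the capping of heavy balls in [PZ23] is not needed. Since the weight of $h^*$ cannot grow by more than a factor $|T|$, the reward must soon be large on average.

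From here on, $p^*\in P_{h^*}$ is the true labeling and $\operatorname{err}=\operatorname{err}_{p^*}$.

**Lemma 2.2.** *The procedure $\mathrm{Propose}(\zeta,\delta)$ makes $O(M\log(|T|/\delta))$ queries. With probability at least $1-\delta$, its output $\pi$ satisfies*

$$\mathbb E_{g\sim\pi}\big[(\theta-\operatorname{err}(g))_+\big]\ge\zeta/8,\tag{3}$$

*where $\theta=b_{h^*}(p^*)+\varepsilon+\zeta$.*

The number of queries does not depend on $\zeta$. This is why $\gamma^{-2}$ does not multiply $\log|H|$ in Theorem 1.1.

**Stage 2: the challenge.** Inequality (3) does not say that a typical draw from $\pi$ is good. The reward could come from a tiny fraction of hypotheses whose errors are far below $\theta$. We cannot afford to draw many hypotheses and test each one accurately.

We use a sequential test instead. A *duel* between $g$ and $g'$ queries a point drawn from $\mathcal D_X$ conditioned on $g(x)\ne g'(x)$, and the hypothesis that predicts the label wins. If $\|g-g'\|=0$, a fair coin decides.

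In a *challenge of height $n$*, a challenger repeatedly duels the current champion. A counter starts at $1$, rises by one when the challenger wins, and falls by one when it loses. At $0$ the challenger is discarded, and at $n$ it becomes the champion.

A challenge takes only $O(n)$ duels in expectation. A better challenger succeeds with probability at least proportional to its advantage, and this linear dependence matches (3).

**Lemma 2.3.** *Suppose $\pi$ satisfies (3) for some $\theta$, which need not be known. Suppose also that $R\ge\zeta$ and*

$$R\ge\min\big\{2(\theta+2\zeta),\ \operatorname{diam}(\operatorname{supp}\pi)\big\}.$$

*Then with probability at least $1-\delta$, the procedure $\mathrm{Select}(\pi,\zeta,R,\delta)$ returns a hypothesis of error at most $\theta+2\zeta$. On every input with $R\ge\zeta$, it makes $O((R/\zeta)^2\ell(\delta))$ queries.*

**Paying for Stage 2.** Taking $R\approx\eta+\varepsilon$ would cost about $(\eta/\varepsilon)^2$ queries when $\varepsilon\ll\eta$. This can be much more than $M$, for instance if $H$ consists of small, well-separated clusters. The quantity we can afford is

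$$\kappa=\max\left\{1,\ \max_{h,h'\in H}\left(\frac{\|h-h'\|}{\max\{\|h-h'\|-2\eta,\ 4\varepsilon\}}\right)^2\right\}.$$

**Lemma 2.4.** *We always have $\kappa\le(1+\frac{\eta}{2\varepsilon})^2$. If $\eta+\varepsilon<1/2$, then also $\kappa\le3M$.*

We therefore run both stages twice. The first pass has a wide margin and locates the cluster of $h^*$. The second has margin $\gamma\varepsilon/3$ and takes $R$ proportional to the size of that cluster.

> **Algorithm 1.** Input: $H$, $T$, $\mathcal D_X$, $\eta$, $\varepsilon$, $\gamma$, $\delta$.
>
> 1. Among the distances $\|h-h'\|$ with $h,h'\in H$, including $0$, let $r_-$ be the largest that is at most $2\eta+4\varepsilon$. Let $r_+$ be the smallest that exceeds $2\eta+4\varepsilon$.
> 2. If $r_+$ does not exist, take any $g_1\in H$. Otherwise set $\zeta_1=(r_+-2\eta)/4$, $\pi_1=\mathrm{Propose}(\zeta_1,\delta/4)$ and $g_1=\mathrm{Select}(\pi_1,\zeta_1,2r_+,\delta/4)$.
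> 3. Set $\zeta_2=\gamma\varepsilon/3$ and $\pi_2=\mathrm{Propose}(\zeta_2,\delta/4)$.
> 4. In $\pi_2$, move to $g_1$ the mass of every $g$ with $\|g-g_1\|>2r_-$.
> 5. Return $\mathrm{Select}(\pi_2,\zeta_2,4r_-+\zeta_2,\delta/4)$.
>
> **Stage 1: $\mathrm{Propose}(\zeta,\delta)$.**
>
> 1. Set $w_1(h)=1$ for $h\in T$, and $L=\lceil\log(|T|/\delta)\rceil$.
> 2. For $t=1,2,\dots$:
>    - Use Lemma 2.1 to compute a plan $(q_t,\pi_t,a_t)$, of rate $\beta_t$, for $\lambda_t\propto w_t$.
>    - Query $x_t\sim q_t$, observe $y_t$, and set $w_{t+1}(h)=w_t(h)/a_t(x_t,y_t,h)$.
>    - If $B=\sum_{s\le t}\beta_s\ge2L$, return $B^{-1}\sum_{s\le t}\beta_s\pi_s$.
>
> **Stage 2: $\mathrm{Select}(\pi,\zeta,R,\delta)$.**
>
> 1. Set $K=\lceil36R/\zeta\rceil$ and $J=\lceil\log\log(4/\delta)\rceil$.
> 2. Run $2^J$ independent *ladders*. A ladder draws an initial champion from $\pi$ and holds $K$ challenges of height $K+1$, each with a fresh challenger from $\pi$. It stops early if it has used $20K(K+1)$ duels. It outputs its last champion.
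> 3. Return the winner of a knockout tournament among the $2^J$ outputs. A match in round $j\in\{1,\dots,J\}$ is decided by the majority of $n_j=\lceil16\cdot2^jJ^2R^2/\zeta^2\rceil$ duels, with ties broken arbitrarily.

**Remark.** Numerical inputs are rational, and we treat sampling from an explicit finite distribution as a polynomial-time operation.

**The general bound.** All of our upper bounds follow from the next theorem, which is proved in Appendix A. It places no restriction on $\eta+\varepsilon$.

**Theorem 2.5.** *Suppose $h^*\in T$ has error at most $\eta$. With probability at least $1-\delta$, Algorithm 1 returns a hypothesis of error at most $b_{h^*}(p^*)+(1+\gamma)\varepsilon$. It always makes*

$$O\left(M\log\frac{|T|}\delta+\frac{\kappa\,\ell(\delta)}{\gamma^2}\right)$$

*queries, and it has the running time stated in Theorem 1.1.*

## 3 Proof of Lemma 2.1

For labelings $p,\bar p$ and a point $x$, define

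$$d_x(p,\bar p)=1-\Big(\sum_{y\in\{0,1\}}\sqrt{p(y\mid x)\,\bar p(y\mid x)}\Big)^2\in[0,1].$$

We first show that an algorithm cannot behave very differently under two labelings unless it queries points where $d_x$ is large.

**Lemma 3.1.** *Consider an algorithm that makes exactly $M$ queries. Let $q(x)$ be its expected fraction of queries to $x$ under $\bar p$. For every labeling $p$ and every event $E$ determined by its output,*

$$\Pr_p[E^c]+\Pr_{\bar p}[E]\ge\frac12-M\,\mathbb E_{x\sim q}\,d_x(p,\bar p).$$

*Proof.* Both sides are averages over the algorithm's random seed, so we may assume that it is a decision tree. Let $u_v$ and $\bar u_v$ be the probabilities of reaching node $v$ under $p$ and $\bar p$. Put $\Phi_v=u_v\bar u_v/(u_v+\bar u_v)$, with the convention $0/0=0$. Then $\Phi_v\le\min\{u_v,\bar u_v\}$, and $\Phi=1/2$ at the root.

Suppose $v$ queries $x$ and $\Phi_v>0$. With $s=u_v/(u_v+\bar u_v)$, the values at its two children sum to

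$$\Phi_v\sum_y\frac{p(y\mid x)\,\bar p(y\mid x)}{s\,p(y\mid x)+(1-s)\,\bar p(y\mid x)}\ \ge\ \Phi_v\big(1-d_x(p,\bar p)\big)\ \ge\ \Phi_v-\bar u_v\,d_x(p,\bar p).$$

The first inequality is Cauchy–Schwarz, since the denominators sum to $1$. The final lower bound also holds trivially when $\Phi_v=0$.

Summing over internal nodes, the total of $\Phi$ over the leaves is at least $\frac12-M\,\mathbb E_q d_x(p,\bar p)$. Now bound $\Phi_v$ by $\bar u_v$ at leaves in $E$, and by $u_v$ at the other leaves. ∎

*Proof of Lemma 2.1.* Fix $\beta\in\{\frac12,\frac14,\dots\}$, and let $\Lambda$ be the set of multiples of $\beta/4$ in $(0,2]$. Let $Q$ be the polytope of triples $(q,\pi,z)$ in which $q$ is a distribution on $X$, $\pi$ is a distribution on $H$, and the numbers $z(x,y,h,c)\ge0$, for $h\in T$ and $c\in\Lambda$, satisfy

$$\sum_cz(x,y,h,c)=q(x)\quad\text{for all }x,y,h,\qquad\quad\sum_{h,c}\frac{\lambda(h)\,z(x,y,h,c)}c\le q(x)\quad\text{for all }x,y.$$

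Define

$$F(q,\pi,z;h,p)=\sum_{x,y,c}p(y\mid x)\,c\,z(x,y,h,c)-4\beta\,G_{h,p}(\pi).$$

This function is linear in $(q,\pi,z)$ and concave in $p$. We look for a point of $Q$ with

$$F(q,\pi,z;h,p)\le1-\tfrac32\beta\qquad\text{for all }h\in T,\ p\in P_h.\tag{4}$$

**A solution gives a plan.** When $q(x)>0$, let $a(x,y,h)$ be $\sum_cc\,z(x,y,h,c)/q(x)$ rounded up to $\Lambda$. When $q(x)=0$, let it be $1$. In the first case Jensen's inequality gives $1/a(x,y,h)\le\sum_cz(x,y,h,c)/(c\,q(x))$, so (P1) holds in both cases. Rounding adds at most $\beta/4$, so (4) implies (P2).

**A solution exists when $\beta\le1/(16M)$.** First take any finitely supported prior on pairs $(h,p)$ with $h\in T$ and $p\in P_h$. We construct a point of $Q$ at which the prior mean of $F$ is at most $1-\frac32\beta$.

Let $\mu$ be the marginal of $h$. For $h\in\operatorname{supp}\mu$, let $p_h=\mathbb E[p\mid h]$, which lies in $P_h$ by convexity. Since $F$ is concave in $p$, it suffices to bound $\sum_h\mu(h)F(q,\pi,z;h,p_h)$.

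Run $\mathcal A^*$ on the labeling $\bar p=\sum_h\mu(h)p_h$. This labeling may violate the noise promise, but the run is still well defined. Let $q$ be the expected fraction of queries to each point, and let $\pi$ be the law of the output.

Apply Lemma 3.1 to $p_h$ and $\bar p$, with $E$ the event that the output $g$ has $\operatorname{err}_{p_h}(g)\le b_h(p_h)+\varepsilon$. By (2),

$$G_{h,p_h}(\pi)\ge\Pr_{\bar p}[E]\ge0.49-M\,\mathbb E_{x\sim q}\,d_x(p_h,\bar p).\tag{5}$$

Next we choose the multipliers. Let $\nu_{x,y}(h)=\mu(h)p_h(y\mid x)/\bar p(y\mid x)$ be the posterior, which is zero outside $\operatorname{supp}\mu$. If $\bar p(y\mid x)=0$, set $\nu_{x,y}=\lambda$ instead. Define

$$\tilde a(x,y,h)=\frac{2\sqrt{\lambda(h)}}{\sqrt{\lambda(h)}+\sqrt{\nu_{x,y}(h)}}\in(0,2].$$

By Cauchy–Schwarz,

$$\sum_h\frac{\lambda(h)}{\tilde a(x,y,h)}=\frac12+\frac12\sum_h\sqrt{\lambda(h)\nu_{x,y}(h)}\le1.$$

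Set $z(x,y,h,c)=q(x)$ when $c$ is $\tilde a(x,y,h)$ rounded up to $\Lambda$, and $z(x,y,h,c)=0$ otherwise. The last display shows that $(q,\pi,z)\in Q$.

The harmonic mean of $\sqrt{\lambda(h)}$ and $\sqrt{\nu_{x,y}(h)}$ is at most their arithmetic mean. Multiplying by $\sqrt{\nu_{x,y}(h)}$ and summing gives

$$\sum_h\nu_{x,y}(h)\,\tilde a(x,y,h)\le\frac12+\frac12\sum_h\sqrt{\lambda(h)\nu_{x,y}(h)}.$$

Average over $y\sim\bar p(\cdot\mid x)$, then apply Cauchy–Schwarz over $h$:

$$\begin{aligned}\sum_{h,y}\mu(h)\,p_h(y\mid x)\,\tilde a(x,y,h)&\le\frac12+\frac12\sum_h\sqrt{\lambda(h)}\sqrt{\mu(h)\big(1-d_x(p_h,\bar p)\big)}\\&\le\frac12+\frac12\sqrt{1-\mathbb E_{h\sim\mu}\,d_x(p_h,\bar p)}\\&\le1-\frac14\,\mathbb E_{h\sim\mu}\,d_x(p_h,\bar p).\end{aligned}$$

Now average over $x\sim q$ and account for the rounding. Using $\frac14\ge4\beta M$ and (5), we get

$$\sum_h\mu(h)F(q,\pi,z;h,p_h)\le1+\frac\beta4-4\beta\,\mathbb E_{h\sim\mu}\Big[M\,\mathbb E_qd_x(p_h,\bar p)+G_{h,p_h}(\pi)\Big]\le1-1.71\beta .$$

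This holds for every prior. By the minimax theorem, any finite set of the constraints in (4) can therefore be satisfied at a single point of $Q$. Each constraint is closed and $Q$ is compact, so some point satisfies them all.

**Computing a solution.** Fix $h$ and a point of $Q$. The maximum of $F$ over $P_h$ is the value of the following linear program in variables $p$ and $(u_g)_{g\in H}$:

$$\begin{aligned}\text{maximize}\quad&\sum_{x,y,c}p(y\mid x)\,c\,z(x,y,h,c)-4\beta\sum_g\pi(g)u_g\\\text{subject to}\quad&p\in P_h,\qquad u_g\ge0,\qquad\zeta u_g\ge b_h(p)+\varepsilon+\zeta-\operatorname{err}_p(g).\end{aligned}$$

Write $v=(p,u)$. The constraints have the form $A_hv\le e_h$ and do not involve $(q,\pi,z)$. The objective has the form $f_{h,0}+f_h^\top v$, with $f_{h,0}$ and $f_h$ linear in $(\pi,z)$. The program is feasible and bounded. By duality, its value is at most $1-\frac32\beta$ exactly when some $\xi_h\ge0$ satisfies

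$$A_h^\top\xi_h=f_h,\qquad f_{h,0}+e_h^\top\xi_h\le1-\tfrac32\beta.$$

These conditions are jointly linear in $(\pi,z,\xi_h)$. So finding a point of $Q$ that satisfies (4) is a linear feasibility problem, of size polynomial in the input and $1/\beta$.

We try $\beta=\frac12,\frac14,\dots$ and stop at the first feasible value. By the existence argument, that value is at least $1/(32M)$. ∎

## 4 Conclusion

An $O(\log|H|)$ competitive ratio for agnostic active learning is achievable in polynomial time whenever the target error is below $1/2$. No relation between $\eta$ and $\varepsilon$ is needed, and the optimal algorithm faces the same noise as ours. The remaining loss is a factor $1+o(1)$ in the excess error, and Theorem 1.3 shows that a bound valid for every constant $\delta$ must incur some such loss.

## A Query Complexity Upper Bound

### A.1 Potential Growth

*Proof of Lemma 2.2.* Every rate is at least $1/(32M)$, so Propose stops at a time $k\le64ML$. This is the query bound.

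By (P1), the total weight never exceeds $|T|$. In particular,

$$\prod_{s\le k}a_s(x_s,y_s,h^*)=\frac1{w_{k+1}(h^*)}\ge\frac1{|T|}.$$

Write $G=G_{h^*,p^*}$, and define

$$Z_t=\prod_{s\le t}a_s(x_s,y_s,h^*)\,\exp\big(\beta_s-4\beta_sG(\pi_s)\big),\qquad Z_0=1.$$

The plan in round $s$ is determined by the earlier rounds. By (P2) and $1+u\le e^u$, the process $Z_t$ is a nonnegative supermartingale. Since $k$ is a bounded stopping time, optional stopping and Markov's inequality give $Z_k\le1/\delta$ with probability at least $1-\delta$.

Let $\pi$ be the output. By linearity, $\sum_{s\le k}\beta_sG(\pi_s)=B\,G(\pi)$. On the event $Z_k\le1/\delta$ we therefore have

$$B\big(1-4G(\pi)\big)\le\ln\frac{|T|}\delta\le L.$$

Since $B\ge2L$, this gives $G(\pi)\ge1/8$, which is (3). ∎

### A.2 Duels and Challenges

In this subsection and the next, we assume the hypotheses of Lemma 2.3. All hypotheses considered lie in $\operatorname{supp}\pi$.

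**Claim A.1.** *Suppose $\operatorname{err}(g)\le\theta+2\zeta$ and $\Delta=\operatorname{err}(g')-\operatorname{err}(g)>0$. Then $g$ wins a duel against $g'$ with probability at least $\frac12\big(1+\frac\Delta{R+\Delta}\big)$. Equivalently, its odds of winning are at least $1+2\Delta/R$.*

*Proof.* The two hypotheses make the same mistakes where they agree, and exactly one is right where they disagree. So $g$ wins with probability $\frac12(1+\Delta/\|g-g'\|)$.

It remains to show that $\|g-g'\|\le R+\Delta$. This is immediate if $R$ is at least the diameter of $\operatorname{supp}\pi$. Otherwise $R\ge2(\theta+2\zeta)$, and

$$\|g-g'\|\le\operatorname{err}(g)+\operatorname{err}(g')=2\operatorname{err}(g)+\Delta\le R+\Delta.\qquad∎$$

**Claim A.2.** *Consider a challenge of height $n\ge2$ in which the champion wins each duel with odds $\rho\in[0,\infty]$. The challenger succeeds with probability*

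$$P=\frac1{1+\rho+\dots+\rho^{n-1}},$$

*and the expected number of duels is at most $2n$.*

*Proof.* The formula for $P$ is the gambler's ruin formula. The expected duration is $1$ if $\rho=\infty$ and $n-1$ if $\rho=1$.

In the other cases the counter has drift $(1-\rho)/(1+\rho)\neq0$. By Wald's identity, the expected duration is

$$\frac{1+\rho}{1-\rho}\,(nP-1)=(1+\rho)\,P\sum_{i=0}^{n-1}\frac{1-\rho^i}{1-\rho}=\sum_{i=0}^{n-1}P\,(1+\rho)\sum_{j<i}\rho^j .$$

For $i\le n-1$, both $\sum_{j<i}\rho^j$ and $\rho\sum_{j<i}\rho^j$ are at most $1/P$. So each of the $n$ terms is at most $2$. ∎

### A.3 Selecting a Hypothesis

**Lemma A.3.** *With probability at least $3/4$, a ladder outputs a hypothesis of error at most $\theta+\zeta$.*

*Proof.* Consider the ladder without its early stop, and put $n=K+1$. We bound the probabilities of three bad events.

*No champion ever has error at most $\theta$.* Suppose the champion has error above $\theta$ and the challenger has error $\theta-u$ with $u>0$. Then $u\le\theta$, and $u$ is at most the distance between the two hypotheses. Hence $u\le R$. Claim A.1 gives $\rho\le R/(R+2u)$, so by Claim A.2,

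$$P\ge1-\rho\ge\frac{2u}{R+2u}\ge\frac{2u}{3R}.$$

Average over the challenger and use (3). While the champion has error above $\theta$, each challenge installs a champion of error below $\theta$ with probability at least $\zeta/(12R)$. So the first bad event has probability at most $(1-\frac\zeta{12R})^K\le e^{-3}$.

*The champion deteriorates by $\zeta$ in total.* Let $V$ be the minimum of the champion's error and $\theta+2\zeta$. It can increase only if the champion has error below $\theta+2\zeta$ and the challenger is worse by some $\Delta>0$. In that case $\rho\ge1+2\Delta/R$ by Claim A.1, and Bernoulli's inequality gives

$$\frac1P\ge\sum_{i=0}^{n-1}\frac{2i\Delta}R=\frac{n(n-1)\Delta}R.$$

The positive part of the change in $V$ during one challenge therefore has expectation at most $\Delta P\le R/(n(n-1))$. Over all $K$ challenges, these positive parts have expected sum at most $R/(K+1)\le\zeta/36$. Their sum reaches $\zeta$ with probability at most $1/36$.

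*The ladder runs too long.* By Claim A.2, it uses at most $2K(K+1)$ duels in expectation. So it exceeds $20K(K+1)$ duels with probability at most $1/10$.

The three probabilities sum to less than $1/4$. If none of the events occurs, the early stop has no effect, $V\le\theta$ at some time, and $V<\theta+\zeta$ at the end. The final value of $V$ is then the error of the output. ∎

*Proof of Lemma 2.3.* Regard the ladder outputs as the survivors of round $0$. Call a survivor of round $j$ *good* if its error is at most $\theta+\zeta+j\zeta/J$. We show by induction that each survivor of round $j$ fails to be good with probability at most $2^{-2^j-1}$. The case $j=0$ is Lemma A.3.

The two entrants to a match in round $j\ge1$ are independent. So the probability that neither is good is at most $2^{-2^j-2}$.

Otherwise the better entrant is good. The winner can then fail to be good only if the errors differ by $\Delta>\zeta/J$ and the worse entrant wins. Since $R\ge\zeta$, we have $\Delta/(R+\Delta)\ge\zeta/(2JR)$. By Claim A.1 and Hoeffding's inequality, the worse entrant wins with probability at most

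$$\exp\Big(-\frac{n_j\zeta^2}{8J^2R^2}\Big)\le e^{-2\cdot2^j}\le2^{-2^j-2}.$$

This completes the induction. The final winner has error above $\theta+2\zeta$ with probability at most $2^{-2^J}\le\delta$.

On every run, the number of duels is at most

$$2^J\cdot20K(K+1)+\sum_{j=1}^J2^{J-j}n_j=O\big(2^JJ^3R^2/\zeta^2\big)=O\big((R/\zeta)^2\ell(\delta)\big).\qquad∎$$

### A.4 Bounding the Cost of Selection

*Proof of Lemma 2.4.* Take $h_0,h_1\in H$ at distance $r$, and let $u=\max\{r-2\eta,4\varepsilon\}$. Since $r\le u+2\eta$, we have $r/u\le1+\eta/(2\varepsilon)$. This is the first claim.

Now assume $\eta+\varepsilon<1/2$. We show that $(r/u)^2\le3M$. Since $M\ge1$, we may assume $r>u$. Put

$$A=\max\Big\{\frac r2,\ \min\Big\{\eta+2\varepsilon,\frac12\Big\}\Big\},\qquad t=\frac{2(A-\eta)}r.$$

Then $A>\eta+\varepsilon$ and $0<t\le u/r<1$. Since $r/2\le A\le1/2$, there is $v\in[0,1/2]$ with $r/2+(1-r)v=A$.

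For $i\in\{0,1\}$, define a labeling $p_i$ as follows. Where $h_0$ and $h_1$ disagree, the label equals $h_i(x)$ with probability $(1+t)/2$. Elsewhere it differs from their common value with probability $v$. Then

$$\operatorname{err}_{p_i}(h_i)=A-rt/2=\eta,$$

so $p_i\in P_{h_i}$. Every hypothesis $g$ satisfies

$$\operatorname{err}_{p_0}(g)+\operatorname{err}_{p_1}(g)\ge r+2(1-r)v=2A>2(\eta+\varepsilon).$$

So no hypothesis has error at most $\eta+\varepsilon$ under both labelings.

Let $E$ be the event that the output of $\mathcal A^*$ has error at most $\eta+\varepsilon$ under $p_0$. By (2), $\Pr_{p_0}[E^c]+\Pr_{p_1}[E]\le0.02$. Also, $d_x(p_0,p_1)$ equals $t^2$ where $h_0$ and $h_1$ disagree, and $0$ elsewhere. Lemma 3.1 gives $Mt^2\ge0.48$. Hence $(r/u)^2\le1/t^2\le3M$. ∎

### A.5 Putting Everything Together

*Proof of Theorem 2.5.* Write $b=b_{h^*}(p^*)\le\eta$ and $\theta_i=b+\varepsilon+\zeta_i$. There are at most four subroutine calls. We check that the hypotheses of each call hold if the earlier calls succeeded. The total failure probability is then at most $\delta$.

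*First pass.* We claim that $\|g_1-h^*\|\le r_-$. This is immediate if $r_+$ does not exist. Otherwise $\zeta_1>\varepsilon$, so

$$\theta_1+2\zeta_1<\eta+4\zeta_1=r_+-\eta.$$

Thus Lemmas 2.2 and 2.3 apply with $R=2r_+$, and they give $\operatorname{err}(g_1)<r_+-\eta$. It follows that $\|g_1-h^*\|\le\operatorname{err}(g_1)+\operatorname{err}(h^*)<r_+$. No distance in $H$ lies strictly between $r_-$ and $r_+$, which proves the claim.

*Second pass.* By Lemma 2.2, the distribution $\pi_2$ in step 3 satisfies (3) with $\theta_2$ and $\zeta_2$. Any $g$ with $\operatorname{err}(g)<\theta_2$ has

$$\|g-h^*\|\le\theta_2+\eta\le2\eta+4\varepsilon.$$

Hence $\|g-h^*\|\le r_-$ and $\|g-g_1\|\le2r_-$. So step 4 moves only mass that contributes nothing to (3), and (3) still holds afterwards.

The new support has diameter at most $4r_-$. By Lemma 2.3, the output has error at most

$$\theta_2+2\zeta_2=b+(1+\gamma)\varepsilon.$$

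*Queries.* The calls to Propose make $O(M\log(|T|/\delta))$ queries. By the definition of $\kappa$, the ratios $R/\zeta$ in the calls to Select are

$$\frac{8r_+}{r_+-2\eta}\le8\sqrt\kappa\qquad\text{and}\qquad1+\frac{12r_-}{\gamma\varepsilon}\le1+\frac{48\sqrt\kappa}\gamma .$$

These calls therefore make $O(\kappa\gamma^{-2}\ell(\delta))$ queries.

*Running time.* Each multiplier is a rational number with $O(\log 2M)$ bits, so the weights in round $t$ have $O(t\log2M)$ bits. By Lemma 2.1, Propose runs in time polynomial in the input size, $M$ and $L$. Select takes polynomial time per duel. Finally, $M=O(\varepsilon^{-2}\log(2|H|))$ by empirical risk minimization, and $\kappa=O(\varepsilon^{-2})$ since all distances are at most $1$. ∎

*Proof of Theorems 1.1 and 1.4.* Apply Theorem 2.5 with $T=H$ and with $h^*$ a hypothesis of least error. Lemma 2.4 gives $\kappa\le3M$, and $\log(1/\delta)\le\ell(\delta)$. The baseline $b_{h^*}(p^*)$ equals $\eta$ in the basic form and $\min_h\operatorname{err}(h)$ in the excess form. ∎

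*Proof of Corollary 1.2.* Greedily choose a maximal $T\subseteq H$ with pairwise distances greater than $2\alpha$. No point of an $\alpha$-cover can cover two members of $T$, so $|T|\le N(\alpha)$. By maximality, some member of $T$ has error at most $\eta+2\alpha$. Theorem 2.5 and Lemma 2.4, applied at noise level $\eta+2\alpha$, give (a).

For (b), take $\alpha=\eta$ and apply Theorem 2.5 with noise level $3\eta$, accuracy $\varepsilon/4$ and $\gamma=1$. The output has error at most $3\eta+\varepsilon/2\le\eta+\varepsilon$. The first part of Lemma 2.4 gives $\kappa\le(1+6\eta/\varepsilon)^2=O(1)$. ∎

## B Query Complexity Lower Bound

*Proof of Theorem 1.3.* Let $k\ge2$ and $n=100k$. Take the complete $100$-partite graph with parts of size $k$. Every vertex has degree $d=99k$.

Let $X$ be the edge set, with the uniform distribution. For each vertex $v$, let $h_v$ be the indicator of the edges at $v$, and let $H$ consist of these $n$ hypotheses. For $u\ne v$,

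$$\|h_u-h_v\|=\begin{cases}(2d-2)/|X|&\text{if $u$ and $v$ lie in different parts,}\\2d/|X|&\text{if they lie in the same part.}\end{cases}$$

Set $\eta=0$ and $\varepsilon=(2d-2)/|X|$. Since $|X|=nd/2$, we have $\varepsilon<4/n<1/2$.

For any target $h_v$, a uniformly random hypothesis has error above $\varepsilon$ with probability $(k-1)/n<1/100$. This uses no queries, so $M(0,\varepsilon)=1$.

Now let $0\le\gamma\le1/n$. Then $(1+\gamma)(2d-2)<2d$. So at accuracy $(1+\gamma)\varepsilon$, the answer $h_u$ is still invalid for the target $h_v$ when $u\ne v$ lie in the same part.

Consider an algorithm that makes at most $m$ queries, and fix its random seed. Answer all its queries with $0$, and let $h_u$ be its output. The queried edges touch at most $2m$ vertices. So at least $k-1-2m$ other vertices $v$ in the part of $u$ are untouched. For each such target $h_v$, the algorithm sees only zeros, outputs $h_u$, and fails.

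Averaging over the seed and a uniformly random target, some target has failure probability at least $(k-1-2m)/(100k)$. For this to be at most $1/200$, we need

$$m\ge\frac k4-\frac12\ge\frac n{400}-1.\qquad∎$$
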